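# CONJUGATE CONVEX FUNCTIONS AND THE EPI-DISTANCE TOPOLOGY IN LOCALLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Hausdorff locally convex space with strong dual $X^*$. For normed $X$, Beer proved that the Young-Fenchel transform is a homeomorphism for the epi-distance topology. We extend that topology to a topology $\tau$, not always Hausdorff, whose definition needs no norm. For every $X$, the transform is a homeomorphism from $\tau$ to a weak* variant $\tau^*$ of $\tau$. The variant equals $\tau$ if $X$ is normable, reflexive, or metrizable with separable dual. On a separable Fréchet space, the transform is a homeomorphism with $\tau$ on both sides if and only if $X$ is normable or $X^*$ is separable. On $c_0(\aleph_1)\times\mathbf R^{\mathbf N}$, the question is independent of ZFC. In every metrizable $X$, a sequence of proper lower semicontinuous convex functions converges in the bounded (Attouch-Wets) sense if and only if its conjugates do.

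## 1. Introduction

Let $X$ be a real Hausdorff locally convex space, and give its dual $X^*$ the strong topology. Write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$, and $\Gamma^*(X^*)$ for the proper weak*-lower semicontinuous convex functions on $X^*$. The *Young-Fenchel transform*

$$f^*(y)=\sup_{x\in X}\,\bigl(\langle x,y\rangle-f(x)\bigr)\qquad(y\in X^*)$$

maps the first class bijectively onto the second.

Its continuity was proved by Wijsman [18] in finite dimensions and, for sequences in reflexive Banach spaces, by Mosco [14]. Beer [4, Theorem 3.5] showed that in every normed space it is a homeomorphism for the epi-distance topology of Attouch and Wets [1]. Penot [15] gave a geometric proof modelled on the Walkup-Wets theorem for polar cones [17], and Azé and Rahmouni [2] obtained local Lipschitz estimates. These results all use a norm. In locally convex spaces, Joly [11], Back [3] and Zabell [19] studied convergences akin to Mosco's, which do not ask for uniform approximation on bounded sets. We know of no earlier extension of Beer's theorem to such spaces.

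Two difficulties arise without a norm. A convergent net need not be eventually bounded, and the enlargement of a weak*-closed convex set by a polar neighborhood need not be weak*-closed. We deal with the first by defining a topology $\tau$ through the cones generated by epigraphs. It is the epi-distance topology in a normed space, though in general it need not be Hausdorff. Taking weak* closures of enlargements gives a variant $\tau^*$ on the dual side. Our main result, Theorem 3.7, has three parts.

(a) For every $X$, the transform is a homeomorphism from $\tau$ to $\tau^*$.

(b) It is a homeomorphism with $\tau$ on both sides if $X$ is normable, reflexive, or metrizable with separable dual. The normable case is Beer's theorem.

(c) For a separable Fréchet space, it is a homeomorphism with $\tau$ on both sides *if and only if* $X$ is normable or $X^*$ is separable.

Thus the theorem with $\tau$ on both sides holds for the spaces of test functions and distributions, for $L^p_{\rm loc}(\mathbf R)$ with $1<p<\infty$, and for $c_0^{\mathbf N}$. It fails for $C(\mathbf R)$, $L^1_{\rm loc}(\mathbf R)$ and $l_1\times\mathbf R^{\mathbf N}$. A closing example shows that without separability the answer can depend on the axioms of set theory.

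For sequences in metrizable spaces no new definition is needed. Theorem 3.8 shows that the usual pair of inclusions describing epi-distance convergence is preserved in both directions in every metrizable $X$. Among such spaces, the same statement for nets holds only in the normable ones.

## 2. Preliminaries

All spaces are real, Hausdorff and locally convex; we refer to [13] for their theory. A *neighborhood* is a neighborhood of the origin unless another point is named, and a *disk* is a nonempty closed convex symmetric set. For $S\subset X$ put

$$S^\circ=\{y\in X^*:\langle x,y\rangle\le1\text{ for all }x\in S\},\qquad p_S(y)=\sup_{x\in S}|\langle x,y\rangle|.$$

Polars of subsets of $X^*$ are taken in $X$. The indicator function of $S$ is $I(\cdot,S)$.

If $X$ is metrizable or reflexive, the bounded subsets of $X^*$ are exactly the equicontinuous ones. If $X$ is reflexive, its bounded disks are weakly compact. In a metrizable space, $|\cdot|_1\le|\cdot|_2\le\cdots$ denote seminorms whose closed unit balls $V_1\supset V_2\supset\cdots$ form a base of neighborhoods.

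Let $\mathbf N=\{1,2,\dots\}$. The *bounding number* $\mathfrak b$ is the least size of a subset of $\mathbf N^{\mathbf N}$ having no upper bound for eventual domination. It is uncountable. It equals $\aleph_1$ under the continuum hypothesis, and exceeds $\aleph_1$ under Martin's axiom with the negation of that hypothesis [8].

Let $\mathscr C(E)$ be the nonempty closed convex subsets of a space $E$. A net $\langle C_i\rangle$ *converges boundedly* to $C$ if, for each bounded $B$ and each neighborhood $U$, eventually

$$C\cap B\subset C_i+U\quad\text{and}\quad C_i\cap B\subset C+U.\tag{1}$$

This is a bornological convergence of the kind studied in [12]. In a normed space it is convergence in the epi-distance topology [6, §3.1]. Functions are always identified with their epigraphs.

A set $P$ is *far* from a set $K$ if $P\cap(K+U)=\varnothing$ for some neighborhood $U$. We topologize the closed convex cones of a space by the subbase

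$$\{K:P\text{ is far from }K\},\qquad\{K:P\subset P'+rU\text{ for some bounded }P'\subset K\text{ and }r\in(0,1)\},$$

where $P$ is bounded and $U$ is a convex neighborhood. Sets of the first kind come from the bounded proximal topology of Beer and Lucchetti [7]. Since $rU+\frac{1-r}2U=\frac{1+r}2U$, a net $\langle K_i\rangle$ converges to $K$ exactly when the following two conditions hold.

**(L)** For each bounded $P\subset K$ and each neighborhood $U$, eventually there is a bounded $P_i\subset K_i$ with $P\subset P_i+U$.

**(M)** Each bounded set that is far from $K$ is eventually far from $K_i$.

For $C\in\mathscr C(E)$, let $K(C)$ be the closure of $\{t(c,1):c\in C,\ t>0\}$ in $E\times\mathbf R$. For $t>0$, we have $(z,t)\in K(C)$ if and only if $z/t\in C$. We define $\tau$ to be the topology on $\mathscr C(E)$ induced by $C\to K(C)$. The approach through cones follows Walkup and Wets [17] and Penot [15].

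Points are $\tau$-closed, but $\tau$ need not be Hausdorff. In $\mathbf R^{\mathbf N}$, any $\tau$-neighborhoods of $\{0\}$ and of $[0,e_1]$ both contain the segment $[0,e_1+me_n]$ if first $n$ and then $m$ is taken large.

**Lemma 2.1.** *Let $\langle C_i\rangle$ be a net in $\mathscr C(E)$ and let $C\in\mathscr C(E)$.*

(a) *If $K(C_i)\to K(C)$ boundedly, then $C_i\to C$ boundedly. The converse holds if some bounded set meets $C_i$ for all large $i$.*

(b) *Convergence in $\tau$ implies bounded convergence. If $E$ is normed, the two coincide, so $\tau$ is the epi-distance topology.*

*Proof.* (a) Let $(D,D')$ stand for either $(C,C_i)$ or $(C_i,C)$. Suppose the cones converge boundedly. Given a bounded disk $B$ and a disk neighborhood $U$, choose $\delta\in(0,\frac12]$ with $2\delta B\subset U$. For large $i$, every $c\in D\cap B$ admits $(z,t)\in K(D')$ with $c-z\in U$ and $|t-1|\le\delta$. Then $z/t\in D'$ and

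$$c-z/t=(c-z)/t+(1-1/t)c\in3U.$$

Conversely, suppose $C_i\to C$ boundedly, and let a bounded set $B_0$ meet $C$ and, eventually, $C_i$. Let $P$ be a bounded set and $U$ a disk neighborhood in $E\times\mathbf R$. Choose $\delta>0$ with $\delta(B_0\times\{1\})\subset U$. Choose a neighborhood $V$ in $E$ with $(t+\delta)(V\times\{0\})\subset U$ for all $(z,t)\in P$.

For $(z,t)\in K(D)\cap P$ and $c\in D\cap B_0$, the point $c'=(z+\delta c)/(t+\delta)$ lies in $D$ and in a bounded set independent of $i$. For large $i$, all such points therefore lie in $D'+V$, and

$$(z,t)=(t+\delta)(c',1)-\delta(c,1)\in K(D')+2U.$$

(b) Write $K=K(C)$ and $K_i=K(C_i)$. Condition (L) gives the first inclusion in (1) for the cones. Condition (M), applied to $B\setminus(K+U)$, gives the second. Now use (a).

Suppose $E$ is normed and $C_i\to C$ boundedly. A fixed ball eventually meets $C_i$, so the cones converge boundedly. Let $U$ be a ball about the origin and let $P$ be bounded. If $P\subset K$, then eventually $P\subset(K_i\cap(P+U))+U$, which gives (L). If $P$ misses $K+2U$, then $P$ misses $K_i+U$ as soon as $K_i\cap(P+U)\subset K+U$. This gives (M). □

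On $\Gamma^*(X^*)$, the topology $\tau$ is computed in the strong topology of $X^*\times\mathbf R$. The topology $\tau^*$ is defined by the same subbase with two changes. "Bounded" is replaced by "equicontinuous", and "far" by "weak*-far". Here $P$ is *weak\*-far* from $K$ if it misses the weak* closure of $K+U$ for some strong neighborhood $U$. Convergence in $\tau^*$ is described by (L) and (M) with the same changes.

Finally, pair $X\times\mathbf R^2$ with its dual $X^*\times\mathbf R^2$ by

$$\langle(x,\lambda,s),(y,\alpha,t)\rangle=\langle x,y\rangle-\lambda t-s\alpha,$$

and write $K_f=K(\operatorname{epi}f)$. Then

$$K_f^\circ=K_{f^*}\qquad(f\in\Gamma(X)).\tag{2}$$

Indeed, $(y,\alpha,t)\in K_f^\circ$ means that $\langle x,y\rangle-\lambda t\le\alpha$ on $\operatorname{epi}f$. This forces $t\ge0$, and for $t>0$ it says that $(y,\alpha)/t\in\operatorname{epi}f^*$. So the two cones have the same nonempty part in $\{t>0\}$, and each is the strong closure of that part.

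## 3. Results

Four lemmas on cones give the positive results, and two more prepare the counterexamples.

In the first two lemmas, $Z$ is a locally convex space and $(E,F)$ is either $(Z,Z^*)$ or $(Z^*,Z)$. A set is *admissible* if it is a bounded subset of $Z$ or an equicontinuous subset of $Z^*$. The polars of the nonempty symmetric admissible subsets of $F$ form a base of neighborhoods in $E$, which we call *basic*. The polar of a neighborhood is admissible.

We write $\operatorname{cl}$ for $\sigma(E,F)$-closure, and call $P$ *weakly far* from $K$ if $P$ misses $\operatorname{cl}(K+U)$ for some neighborhood $U$. In $Z^*$ this means weak*-far. In $Z$, for convex $K$, it means far, because $\operatorname{cl}(K+U)\subset K+2U$ for basic $U$. We say that $Q\subset F$ *cuts off* $P\subset E$ if $\sup_{q\in Q}\langle p,q\rangle\ge1$ for every $p\in P$.

**Lemma 3.1.** *Let $K\subset E$ be a $\sigma(E,F)$-closed convex cone. A set $P$ is weakly far from $K$ if and only if some admissible subset of $K^\circ$ cuts off $P$.*

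*Proof.* Suppose $P$ misses $\operatorname{cl}(K+U)$, with $U$ basic. By the bipolar theorem, $P$ is cut off by $(K+U)^\circ=K^\circ\cap U^\circ$.

Conversely, let an admissible $Q\subset K^\circ$ cut off $P$. Put $U=\{u:|\langle u,q\rangle|\le\frac12\text{ for all }q\in Q\}$. Then $K+U$ lies in $(2Q)^\circ$, which is $\sigma(E,F)$-closed and misses $P$. □

**Lemma 3.2.** *For $\sigma(E,F)$-closed convex cones $K_i,K\subset E$, the following are equivalent.*

(i) *For each admissible $P\subset K$ and each neighborhood $U$, eventually there is an admissible $P_i\subset K_i$ with $P\subset P_i+U$.*

(ii) *Each admissible set weakly far from $K^\circ$ is eventually weakly far from $K_i^\circ$.*

*Proof.* We apply Lemma 3.1 in $F$, using $K^{\circ\circ}=K$ and $K_i^{\circ\circ}=K_i$.

Assume (i). Let $Q$ be admissible and cut off by an admissible $P\subset K$. Choose a neighborhood $U$ on which every member of $Q$ is at most $\frac12$. If $P\subset P_i+U$, then $2P_i$ cuts off $Q$. This proves (ii).

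Assume (ii). Given an admissible $P\subset K$ and a basic $U$, put

$$Q=\Bigl\{q\in U^\circ:\sup_{p\in P}\langle p,q\rangle\ge1\Bigr\}.$$

This set is admissible and is cut off by $P$. So eventually it is cut off by an admissible $S_i\subset K_i$. The set $P_i=\operatorname{cl}\operatorname{conv}(\{0\}\cup2S_i)$ is an admissible subset of $K_i$.

If $q\in(P_i+U)^\circ$, then $q\in U^\circ$ and $q\le\frac12$ on $S_i$. Hence $q\notin Q$, and so $q\le1$ on $P$. The bipolar theorem gives $P\subset\operatorname{cl}(P_i+U)$. If $E=Z$, this closure lies in $P_i+2U$. If $E=Z^*$, it equals $P_i+U$, since $P_i$ is weak*-compact and $U$ is weak*-closed. □

The next lemma takes over the role of [4, Lemma 3.3]. The ball used there is replaced by the sum of a bounded set and an arbitrarily small neighborhood.

**Lemma 3.3.** *Let $K\subset Z$ be a closed convex cone and $B\subset Z$ a bounded disk, and let $q\in Z^*\setminus(K^\circ+B^\circ)$. For each disk neighborhood $V$ there is $p\in K\cap(B+2V)$ with $\langle p,q\rangle>1$.*

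*Proof.* The set $N=(B+V)^\circ$ is weak*-compact and lies in $B^\circ$. So $K^\circ+N$ is weak*-closed and convex, contains the origin, and omits $q$. Choose $p\in(K^\circ+N)^\circ$ with $\langle p,q\rangle>1$. Then $p\in K^{\circ\circ}\cap N^\circ\subset K\cap(B+2V)$. □

The third case below uses a diagonal argument like the one behind Grothendieck's theorem that a Fréchet space with separable dual is distinguished [10].

**Lemma 3.4.** *Suppose $Z$ is normable, or reflexive, or metrizable with $Z^*$ having a dense subset of size less than $\mathfrak b$. Let $K\subset Z$ be a closed convex cone. Then every equicontinuous set $Q$ far from $K^\circ$ is weak\*-far from $K^\circ$.*

*Proof.* Choose a bounded disk $B$ with $Q\cap(K^\circ+B^\circ)=\varnothing$. By Lemma 3.1, it is enough to find a bounded subset of $K$ that cuts off $Q$.

If $Z$ is normable, Lemma 3.3 shows that $K\cap(B+2V)$ will do, where $V$ is the unit ball.

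If $Z$ is reflexive, fix $q\in Q$ and let $p_V$ be given by Lemma 3.3. Since $B$ is weakly compact, the net $\langle p_V\rangle$ has a weak cluster point $p\in B$ as $V$ shrinks. Then $p\in K$ and $\langle p,q\rangle\ge1$. So $K\cap B$ cuts off $Q$.

In the third case, there is $D\subset Q$ with $|D|<\mathfrak b$ such that every point of $Q$ is within $p_B$-distance $\frac12$ of a point of $D$. For $q\in D$ and $n\in\mathbf N$, choose

$$p_{q,n}\in K\cap(B+2V_n)\quad\text{with}\quad\langle p_{q,n},q\rangle>1.$$

For each $q$ this is a bounded sequence. Since $|D|<\mathfrak b$, there are $\sigma\in\mathbf N^{\mathbf N}$ and integers $k_q$ such that $\sup_n|p_{q,n}|_k\le\sigma(k)$ for all $k\ge k_q$. Put

$$P=\{p_{q,n}:q\in D,\ n\ge k_q\}.$$

For $k<k_q\le n$ we have $|p_{q,n}|_k\le\sup_{b\in B}|b|_k+2$. Together, the two estimates show that $P$ is bounded.

Given $q'\in Q$, take $q\in D$ with $p_B(q-q')\le\frac12$. Then

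$$\langle p_{q,n},q'\rangle\ge\tfrac12-2p_{V_n}(q-q'),$$

and the last term tends to zero as $n\to\infty$. So $2P$ cuts off $Q$. □

All the discontinuities that we find for $\tau$ come from truncating a single convex set.

**Lemma 3.5.** *Let $C\in\mathscr C(X)$, let $B\subset X$ be bounded, and let $Y\subset X^*$ be equicontinuous. Suppose that*

(i) *for each $y\in Y$ there are $b_n\in B$ and $v_n\to0$ with $b_n+v_n\in C$ and $\langle b_n,y\rangle\ge\frac34$;*

(ii) *for each bounded $A\subset X$ there is $y\in Y$ with $y\le\frac14$ on $C\cap A$.*

*Then the transform, with $\tau$ on both sides, is discontinuous at $f=I(\cdot,C)$.*

*Proof.* Fix $c_0\in C$. Let $f_A=I(\cdot,C\cap A)$, where $A$ runs through the bounded disks containing $c_0$, directed by inclusion.

We first show that $f_A\to f$ in $\tau$. Condition (M) holds because $K_{f_A}\subset K_f$. If $P\subset K_f$ is bounded and $\delta>0$, the points $(x,\lambda,s)$ of $P+\delta(c_0,0,1)$ lie in $K_f$ and satisfy $s\ge\delta$. Their quotients $x/s$ form a bounded set. So $P+\delta(c_0,0,1)\subset K_{f_A}$ for large $A$, and (L) follows.

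By (ii), the bounded set $Q=Y\times\{(\frac14,1)\}$ meets every $K_{f_A^*}$. On the other hand, let $(y',\alpha,t)\in K_{f^*}$. By (2), $y'\le\alpha$ on $C$. If $p_B(y-y')\le\frac18$ for some $y\in Y$, then (i) gives

$$\alpha\ge\limsup_n\,\langle b_n+v_n,y'\rangle\ge\tfrac58.$$

Thus $Q$ is far from $K_{f^*}$, and (M) fails for the conjugates. □

The same estimate shows that $f_A^*$ does not even converge boundedly to $f^*$. The obstruction therefore affects any extension of epi-distance convergence under which these truncations converge and which implies (1) in the dual.

The last lemma adapts Stegall's construction for Banach spaces [16]. The additional point is to keep the vectors bounded in every seminorm. Let $T$ be the set of nonempty finite sequences in $\mathbf N$. For $t\in T$ and $\sigma\in\mathbf N^{\mathbf N}$, put $\chi(t,\sigma)=1$ if $t$ is an initial segment of $\sigma$, and $\chi(t,\sigma)=0$ otherwise.

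**Lemma 3.6.** *Let $X$ be separable and metrizable with $X^*$ nonseparable, and let $\varepsilon>0$. There are a bounded set $\{x_t:t\in T\}\subset X$ and a weak\*-continuous map $\sigma\to y_\sigma$ from $\mathbf N^{\mathbf N}$ into an equicontinuous subset of $X^*$ such that*

$$|\langle x_t,y_\sigma\rangle-\chi(t,\sigma)|\le\varepsilon\qquad\text{for all }t\text{ and }\sigma.\tag{3}$$

*Proof.* Since $X^*=\bigcup_kV_k^\circ$, one of the sets $G=V_k^\circ$ lies in no separable closed subspace. By recursion, choose $z_\alpha\in G$ and bounded disks $B_\alpha\subset X$, for $\alpha<\omega_1$, with

$$p_{B_\alpha}(z_\alpha-z)>1\qquad\text{for all }z\in\operatorname{span}\{z_\beta:\beta<\alpha\}.\tag{4}$$

As $X$ is separable, $G$ is compact and metrizable in the weak* topology. Fix a metric for it.

*Claim.* Let $J_1,\dots,J_m\subset\omega_1$ be uncountable, not necessarily disjoint, and let $j\le m$. There are $\alpha\in J_j$, $x\in B_\alpha$ and uncountable sets $J_l'\subset J_l$ such that $|\langle x,z_\beta\rangle-\delta_{jl}|<\varepsilon$ for all $l\le m$ and $\beta\in J_l'$.

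Call $\beta\in J_l$ a condensation index if every weak* neighborhood of $z_\beta$ contains $z_\gamma$ for uncountably many $\gamma\in J_l$. By second countability, all but countably many members of $J_l$ are such. Choose condensation indices $\beta_l\in J_l$, with $\alpha=\beta_j$ larger than the others. The $j$th unit vector of $\mathbf R^m$ lies in the closure of

$$\{(\langle x,z_{\beta_l}\rangle)_{l\le m}:x\in B_\alpha\}.$$

Otherwise separation would give scalars with $c_j>p_{B_\alpha}(\sum_lc_lz_{\beta_l})$, contrary to (4). So some $x\in B_\alpha$ satisfies $|\langle x,z_{\beta_l}\rangle-\delta_{jl}|<\varepsilon$ for all $l$. Each of these inequalities persists for uncountably many indices in $J_l$, which proves the claim.

We now define uncountable sets $J_s$ for all finite binary words $s$, starting from $J_\varnothing=\omega_1$. At level $n$, first give each word of length $n$ the set of its predecessor. Shrink these $2^n$ sets, keeping them uncountable, so that:

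- each set $\{z_\alpha:\alpha\in J_s\}$ has diameter at most $1/n$;
- for some number $\lambda_n$, we have $|x|_n\le\lambda_n$ whenever $x\in B_\alpha$ and $\alpha\in J_s$.

This is possible because a countable partition of an uncountable set has an uncountable piece. Then apply the claim once for each word $s$ of length $n$, shrinking the sets each time. We obtain vectors $x_s$ with

$$|\langle x_s,z_\beta\rangle-\delta_{ss'}|<\varepsilon\qquad(\beta\in J_{s'};\ s,s'\text{ of length }n).$$

Since the index sets decrease along each branch, $|x_s|_k\le\lambda_k$ whenever $s$ has length at least $k$. Only finitely many words are shorter, so $\{x_s\}$ is bounded.

For $\eta\in\{0,1\}^{\mathbf N}$, let $y_\eta$ be the unique point common to the weak* closures of the sets $\{z_\beta:\beta\in J_{\eta|n}\}$. The diameter condition makes $\eta\to y_\eta$ continuous, and (3) holds for binary words. Finally, code a finite or infinite sequence $(n_1,n_2,\dots)$ by the binary word $0^{n_1}10^{n_2}1\cdots$. This coding is continuous on $\mathbf N^{\mathbf N}$, and it preserves the relation "is an initial segment of" in both directions. □

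**Theorem 3.7.** *Let $X$ be a real Hausdorff locally convex space.*

(a) *The Young-Fenchel transform is a homeomorphism of $\langle\Gamma(X),\tau\rangle$ onto $\langle\Gamma^*(X^*),\tau^*\rangle$.*

(b) *Suppose $X$ is normable, or reflexive, or metrizable with $X^*$ having a dense subset of size less than $\mathfrak b$. Then $\tau^*=\tau$ on $\Gamma^*(X^*)$, so the transform is a homeomorphism with $\tau$ on both sides.*

(c) *Suppose $X$ is a separable Fréchet space, and give both function spaces the topology $\tau$. Then the following are equivalent: the transform is a homeomorphism; the transform is continuous; $X$ is normable or $X^*$ is separable.*

*Proof.* (a) Take $Z=X\times\mathbf R^2$ and recall (2). Lemma 3.2 with $E=Z$ shows that (L) for $\langle K_{f_i}\rangle$ is equivalent to the $\tau^*$ form of (M) for $\langle K_{f_i^*}\rangle$. With $E=Z^*$, it shows that the $\tau^*$ form of (L) for $\langle K_{f_i^*}\rangle$ is equivalent to (M) for $\langle K_{f_i}\rangle$.

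(b) Each hypothesis passes from $X$ to $Z$. Bounded and equicontinuous subsets of $Z^*$ then coincide. By Lemma 3.4 and (2), such a set is far from $K_{f^*}$ exactly when it is weak*-far from it. So the two subbases agree.

(c) In view of (b), it remains to find a discontinuity when $X$ is not normable and $X^*$ is not separable. Apply Lemma 3.6 with $\varepsilon=\frac1{16}$, and put $B=\{x_t:t\in T\}$ and $Y=\{y_\sigma:\sigma\in\mathbf N^{\mathbf N}\}$. Choose a neighborhood $U$ on which $|y_\sigma|\le\varepsilon$ for all $\sigma$.

By Eidelheit's theorem ([9]; see also [13, §26]), a nonnormable Fréchet space admits a continuous linear surjection $\pi$ onto $\mathbf R^{\mathbf N}$. Since $\pi$ is open, there are $m_1<m_2<\cdots$ with $\mathbf Re_{m_k}\subset\pi(U\cap V_k)$. Let $w_k\in X^*$ be the $m_k$th coordinate of $\pi$. For $t=(t_1,\dots,t_k)\in T$, choose

$$v_t\in U\cap V_k\quad\text{with}\quad\pi v_t=t_ke_{m_k}.$$

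Let $C$ be the closed convex hull of $\{x_t+v_t:t\in T\}$. We check the hypotheses of Lemma 3.5.

For each $\sigma$ we have $v_{\sigma|n}\to0$ and $\langle x_{\sigma|n},y_\sigma\rangle\ge1-\varepsilon$. This gives (i).

For (ii), let $A$ be a nonempty bounded set. Choose $\sigma\in\mathbf N^{\mathbf N}$ with

$$\sigma_k\ge2^k\bigl(p_A(w_k)+p_B(w_k)\bigr)/\varepsilon\qquad(k\in\mathbf N).$$

For $N\in\mathbf N$, let $\bar y_N$ be the average of the sixteen functionals $y_\rho$ with

$$\rho=(\sigma_1,\dots,\sigma_N,j,1,1,\dots),\qquad1\le j\le16.$$

We assert that

$$\langle x,\bar y_N\rangle\le3\varepsilon+\sum_{k=1}^N\frac{\langle x,w_k\rangle+p_B(w_k)}{\sigma_k}\qquad(x\in C).\tag{5}$$

Both sides are continuous and affine in $x$, so it suffices to take $x=x_t+v_t$. The $k$th numerator is then at least $\langle v_t,w_k\rangle$, which is nonnegative. If $t=\sigma|k$ for some $k\le N$, the $k$th term of the sum is at least $1$, while the left side is at most $1+2\varepsilon$. Any other $t$ is an initial segment of at most one of the sixteen sequences $\rho$. In that case (3) bounds the left side by $\frac1{16}+2\varepsilon=3\varepsilon$. This proves (5).

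For $x\in C\cap A$, (5) and the choice of $\sigma$ give $\langle x,\bar y_N\rangle\le4\varepsilon=\frac14$. As $N\to\infty$, we have $\bar y_N\to y_\sigma$ weak*. Hence $y_\sigma\le\frac14$ on $C\cap A$, which is (ii). □

We next return to the plain inclusions (1). For sequences, the dual of a metrizable space needs no size restriction.

**Theorem 3.8.** *Let $X$ be a metrizable locally convex space, and let $f,f_1,f_2,\ldots\in\Gamma(X)$. Then $f_n\to f$ boundedly if and only if $f_n^*\to f^*$ boundedly. The same equivalence holds for all nets if and only if $X$ is normable.*

*Proof.* For two sequences of sets, write $C_n\preceq D_n$ if, for each bounded $B$ and each neighborhood $U$, eventually $C_n\cap B\subset D_n+U$. We first show that, for closed convex cones in a metrizable space $Z$,

$$C_n\preceq D_n\quad\Longleftrightarrow\quad D_n^\circ\preceq C_n^\circ.\tag{6}$$

Suppose the left side holds and the right side fails. Then there are a disk neighborhood $U$, a bounded disk $B$ and, for infinitely many $n$, points $q_n\in D_n^\circ\cap U^\circ$ outside $C_n^\circ+B^\circ$. Lemma 3.3 gives $p_n\in C_n\cap(B+2V_n)$ with $\langle p_n,q_n\rangle>1$. The points $p_n$ form a bounded set, so $p_n\in D_n+U$ for large $n$. But then $\langle p_n,q_n\rangle\le1$, a contradiction.

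Conversely, taking polars in $D_n^\circ\cap U^\circ\subset C_n^\circ+B^\circ$ gives $C_n\cap B\subset\operatorname{cl}(D_n+U)\subset D_n+2U$. This proves (6).

By (2) and (6), $K_{f_n}\to K_f$ boundedly if and only if $K_{f_n^*}\to K_{f^*}$ boundedly. To apply Lemma 2.1(a), we must show on each side that a boundedly convergent sequence of epigraphs eventually meets a fixed bounded set.

In the metrizable space $X\times\mathbf R$, each point of $\operatorname{epi}f$ is the limit of a sequence of points of $\operatorname{epi}f_n$, and a convergent sequence is bounded.

On the dual side, suppose $f_n^*\to f^*$ boundedly. Fix $q_0\in\operatorname{epi}f^*$ and put $H_n=\operatorname{epi}f_n^*-q_0$. Every neighborhood eventually meets $H_n$. Let $\langle V_k\rangle$ be the base in $X\times\mathbf R$. If no $V_k^\circ$ meets $H_n$ for all large $n$, there are $n_1<n_2<\cdots$ with $H_{n_k}\cap V_k^\circ=\varnothing$. Strictly separating the weak*-compact set $V_k^\circ$ from the weak*-closed convex set $H_{n_k}$, and rescaling, gives $u_k\in V_k$ with $u_k\ge1$ on $H_{n_k}$. The set $\{u_k\}$ is bounded, so $\{q:\sup_k|\langle u_k,q\rangle|\le\frac12\}$ is a neighborhood. It misses every $H_{n_k}$, a contradiction. The assertion about sequences follows.

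For nets, the normable case is contained in Theorem 3.7(b) and Lemma 2.1(b). If $X$ is not normable, each $V_k$ contains a countable unbounded set $S_k$. Rescaling an enumeration of $\bigcup_kS_k$ to a null sequence, we find a bounded disk $B$ whose span contains every $S_k$. For each bounded disk $A$ and each $k$, pick $x\in S_k\setminus A$ and $r>0$ with $x\in rB$, and put

$$f_{A,k}=I(\cdot,\{x\})-r-1.$$

The epigraph of $f_{A,k}$ misses $A\times\mathbf R$, and its enlargement by $V_k\times\{0\}$ contains the epigraph of $f=I(\cdot,\{0\})$. So $f_{A,k}\to f$ boundedly as $A$ and $k$ increase. However, $f^*=0$, while

$$f_{A,k}^*(y)=\langle x,y\rangle+r+1\ge1\qquad(y\in B^\circ).$$

All the conjugate epigraphs therefore miss the neighborhood $B^\circ\times(-1,1)$ of the point $(0,0)\in\operatorname{epi}f^*$. □

The epigraphs in this last net also satisfy (L) and (M), read with epigraphs in place of cones. This is the reason for defining $\tau$ through $K(C)$.

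**Corollary 3.9.** *Parts* (a) *and* (b) *of Theorem 3.7, and the assertion about sequences in Theorem 3.8, also hold for the polar map $A\to A^\circ$. Here the map goes from the closed convex subsets of $X$ containing the origin onto the weak\*-closed convex subsets of $X^*$ containing the origin.*

*Proof.* Pair $Z=X\times\mathbf R$ with its dual by $\langle(x,s),(y,t)\rangle=\langle x,y\rangle-st$. If $0\in A$, the argument for (2) gives $K(A)^\circ=K(A^\circ)$. Now apply Lemmas 3.2 and 3.4 as before. For sequences, apply (6) and Lemma 2.1(a), noting that all the sets contain the origin. □

We close with the nonseparable example. *For an infinite cardinal $\kappa$ and the Fréchet space $X=c_0(\kappa)\times\mathbf R^{\mathbf N}$, the transform is a homeomorphism with $\tau$ on both sides if and only if $\kappa<\mathfrak b$.*

The dual $l_1(\kappa)\times\mathbf R^{(\mathbf N)}$ has a dense subset of size $\kappa$, so Theorem 3.7(b) applies when $\kappa<\mathfrak b$.

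Suppose $\kappa\ge\mathfrak b$. Let $\{\sigma_\xi:\xi<\kappa\}\subset\mathbf N^{\mathbf N}$ be unbounded for eventual domination, and index the coordinates of $c_0(\kappa)$ by $\kappa\times\mathbf N$. Put

$$b_{\xi,n}=\Bigl(\sum_{j\le n}e_{\xi,j},\ 0\Bigr),\qquad v_{\xi,n}=\Bigl(0,\ \sum_{k\ge n}\sigma_\xi(k)e_k\Bigr),\qquad y_\xi(u,w)=u(\xi,1).$$

Let $C$ be the closed convex hull of the points $b_{\xi,n}+v_{\xi,n}$. The $b_{\xi,n}$ form a bounded set, the $y_\xi$ are equicontinuous, and condition (i) of Lemma 3.5 holds. Moreover, for all $\xi$ and $k$,

$$u(\xi,1)-u(\xi,k+1)\le w(k)/\sigma_\xi(k)\qquad\bigl((u,w)\in C\bigr).\tag{7}$$

Indeed, at $b_{\eta,n}+v_{\eta,n}$ both sides equal $1$ if $\eta=\xi$ and $n\le k$. At the other generators the left side is $0$ and the right side is nonnegative.

Given a bounded set $A$, take $a\in\mathbf N^{\mathbf N}$ with $w(k)\le a(k)$ for all $(u,w)\in A$ and all $k$. Choose $\xi$ with $\sigma_\xi(k)>4a(k)$ for infinitely many $k$. Letting $k\to\infty$ through these values in (7) gives $y_\xi\le\frac14$ on $C\cap A$. Thus condition (ii) holds too, and the transform is discontinuous.

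In particular, whether the transform on $c_0(\aleph_1)\times\mathbf R^{\mathbf N}$ is a homeomorphism for $\tau$ is independent of ZFC.
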